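# Exact Size Exponent of Semidefinite Relaxations for a Planted k-Densest Sub-Hypergraph of Growing Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—A planted $k$-densest sub-hypergraph in an $h$-uniform Gaussian hypergraph on $N$ nodes can be found by exhaustive search once the signal-to-noise ratio $\gamma$ exceeds a constant. We determine how much of this search a semidefinite relaxation can save. Let $n=\binom Nh$ be the input size. Assume that $k\le N^\beta$ for a constant $\beta<1$, that $3\le\gamma\le n^{o(1)}$, and that $h\to\infty$ at any rate. We prove that the smallest semidefinite relaxation with data-independent constraints that recovers the planted solution has size $\binom ND^{1+o(1)}$, where $D$ is the least number of planted nodes whose own signal-to-noise ratio reaches one. A linear program attains this size. In particular, at constant $\gamma$ every such relaxation has size at least $\binom Nk^{1-o(1)}$, so exhaustive search is optimal in the exponent. For large fixed $h$, the lower bound holds up to a factor $1-O(\log h/h)$ in the exponent. For $h/\log N\to\infty$, it extends to semidefinite branch and bound with adaptive branching on nodes. No hardness conjecture is used.**

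## I. Introduction

In many high dimensional inference problems, the best estimator maximizes a linear function of the data over a huge finite set. The standard remedy is to enlarge this set to a convex one with a short linear or semidefinite description. Community detection, planted clique and sparse principal component analysis are all approached in this way. A basic question is how short the description can be before the signal is lost.

We study this question for the *planted $k$-densest sub-hypergraph* [1], [2]. Every set of $h$ out of $N$ nodes carries a Gaussian weight, and the weights inside a hidden set of $k$ nodes are biased. Buhmann, Corinzia, Penna and Szpankowski [1] bound the signal-to-noise ratio (SNR) $\gamma$ at which maximum likelihood finds the hidden set. They point out that the solution space becomes *localized* as $h$ grows: the weights of different solutions decorrelate, and at $h=k$ one obtains the random energy model [4]. They suggest that efficient algorithms depend on correlations between solutions, and they leave the computational analysis open.

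At $h=k$ the input is a list of all solutions, and there is nothing to save. For $h\ll k$ the input is far shorter than that list, and the solution weights satisfy many exact linear relations. We show that, at constant SNR, no semidefinite relaxation can use these relations to improve the exponent of exhaustive search. This holds however slowly $h$ grows. For $k\le N^\beta$ and $h\to\infty$, the picture is as follows.

- For $h\sim\alpha k$ and constant $\gamma\ge 3$, the least size of a recovering relaxation is $n^{1/\alpha+o(1)}$, where $n$ is the input size. The problem is polynomial, and the degree of the polynomial is determined.
- For the intermediate regime $1\ll h\ll k$ of [1] and constant $\gamma\geq3$, the least size is $\binom Nk^{1-o(1)}$. This is superpolynomial in $n$.
- For every $\gamma$ between $3$ and $n^{o(1)}$, a range that includes all polynomials in $N$, the least size is $\binom ND^{1+o(1)}$. Here $D$ is within $h$ of $k\gamma^{-2/(h-1)}$.

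A linear program is optimal in each case, so semidefinite constraints do not change the exponent. The lower bounds concern relaxations, not arbitrary algorithms.

## II. Main Results

### A. Setting

A *solution* is a set of $k$ nodes, and a *hyperedge* is a set of $h$ nodes. All parameters may depend on $N$. "With high probability" (w.h.p.) refers to $N\to\infty$.

**Definition 1** (PkSH [1], [2])**.** *A solution $K_{\rm pl}$ is drawn uniformly at random. Given $K_{\rm pl}$, the hyperedge weights are independent, with $E_e\sim\mathcal N(\mu\,\mathbb I_{\{e\subseteq K_{\rm pl}\}},\sigma^2)$.*

Let $n=\binom Nh$. Represent a solution $K$ by the unit vector $X_K\in\mathbb R^n$ with entries $X_K(e)=\binom kh^{-1/2}\mathbb I_{\{e\subseteq K\}}$, and write $X_{\rm pl}$ for the planted one. With $Y=E/\sigma$, the model reads

$$Y=sX_{\rm pl}+Z,\qquad Z\sim\mathcal N(0,I_n),\qquad s^2=\binom kh\frac{\mu^2}{\sigma^2}=2\gamma^2k\log N. \tag{1}$$

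The last equality defines $\gamma$, which is the scale-normalized SNR of [1]. Maximum likelihood maximizes $\langle Y,X_K\rangle$.

**Definition 2.** *A relaxation of size $r\ge1$ of a nonempty family $\mathsf S$ of solutions is a set*

$$Q=\{P(B):B\in\mathcal A,\ B\succeq0\}\subseteq\mathbb R^n$$

*that contains $X_K$ for all $K\in\mathsf S$. Here $\mathcal A$ is an affine space of real symmetric $r\times r$ matrices and $P$ is an affine map. The relaxation is linear if all matrices in $\mathcal A$ are diagonal. When $\mathsf S$ is not mentioned, it is the family of all solutions.*

*A point $x\in Q$ is competitive if $\langle Y,x\rangle\ge\langle Y,X_{\rm pl}\rangle$. A sequence of relaxations recovers if w.h.p. all competitive points are within Euclidean distance $o(1)$ of $X_{\rm pl}$.*

The set $Q$ may depend on $(N,k,h,\gamma)$ but not on $Y$. It need not be symmetric or efficiently constructible.

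A relaxation whose unique optimum is w.h.p. $X_{\rm pl}$ recovers. In the other direction, if $|x-X_{\rm pl}|=o(1)$, then the node scores $\frac kh\sum_{e\ni v}x_e^2$ are within $\ell_1$ distance $o(k)$ of the indicator of $K_{\rm pl}$. Thresholding them at $1/2$ misclassifies $o(k)$ nodes.

Our bounds depend on the quantities

$$g(d):=\gamma^2\,\frac{\binom{d-1}{h-1}}{\binom{k-1}{h-1}},\qquad D:=\min\{d\in\{h,\dots,k\}:g(d)\ge1\}. \tag{2}$$

The number $\sqrt{g(d)}$ is the SNR that the model would have if only $d$ nodes were planted. Throughout, $\beta\in(0,1)$ is a constant and

$$2\le h\le k\le N^\beta,\qquad 3\le\gamma\le n^{o(1)}. \tag{3}$$

### B. Results

For a constant $\epsilon\in(0,1)$, put

$$p:=\frac{1024}{\epsilon^2(1-\beta)}. \tag{4}$$

Let $h_0=h_0(\epsilon,\beta)$ be the least positive integer such that $e^{\epsilon h/20}\ge32p^2h$ for all $h\ge h_0$. For fixed $\beta$ and small $\epsilon$, we have $h_0=O(\epsilon^{-1}\log\epsilon^{-1})$. Note that $e^{\epsilon h/10}\ge8$ for $h\ge h_0$.

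**Theorem 3** (Main Result)**.** *Assume (3) and fix $\epsilon\in(0,1)$.*

***Upper bound:*** *There is a linear relaxation of size at most $(N/k)^{(1+\epsilon+1/h+o(1))D}$ such that w.h.p. every competitive point satisfies*

$$|x-X_{\rm pl}|^2\le2(1+\epsilon)^{-(h-1)/2}+o(1).$$

***Lower bound:*** *Let $h\ge h_0$, and let $Q$ be any relaxation of size at most $(N/k)^{(1-\epsilon)D}$. Then w.h.p. every solution has $\langle Y,X_K\rangle\le2s$, while $Q$ contains a point $x$ with*

$$\langle Y,x\rangle\ge\tfrac12e^{\epsilon h/10}s\ge4s\qquad\text{and}\qquad\langle x,X_{\rm pl}\rangle=o(1).$$

*Consequently, if $h\to\infty$, the least size of a recovering relaxation is*

$$(N/k)^{(1+o(1))D}=\binom ND^{1+o(1)}. \tag{5}$$

Level $u$ of the *sum-of-squares hierarchy* optimizes over pseudo-expectations of degree $2u$ that satisfy $z_v^2=z_v$ and $\sum_vz_v=k$. It is a relaxation of size $\sum_{i\le u}\binom Ni$.

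**Corollary 4.** *Assume (3) and $h\to\infty$.*

1. *If $\gamma=e^{o(h)}$, the size (5) is $\binom Nk^{1-o(1)}$. If also $h/k\to\alpha>0$, it is $n^{1/\alpha+o(1)}$.*
2. *A recovering relaxation of size polynomial in $n$ exists if and only if $k\gamma^{-2/(h-1)}=O(h)$.*
3. *The first level of the sum-of-squares hierarchy that recovers is $(1+o(1))D$.*

Solvers also split the solution space after looking at the data. To model this, call a set of pairs $(\mathsf S,Q)$, with $Q$ a relaxation of $\mathsf S$, a *catalogue* if it is fixed before $Y$ is drawn. A *certificate* is a subset of the catalogue whose families cover all solutions, and each of whose relaxations satisfies

$$\sup_{x\in Q}\langle Y,x\rangle\le\max_K\langle Y,X_K\rangle .$$

The maximum is over all solutions. A certificate may depend arbitrarily on $Y$, and its size is the sum of the sizes of its relaxations. The leaves of a completed branch-and-bound search form a certificate.

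**Theorem 5** (branch and bound)**.** *Assume (3), fix $\epsilon\in(0,1)$, and let $h\ge h_0$. For any catalogue with at most $\exp(e^{\epsilon h/5}k\log N)$ pairs, w.h.p. every certificate has size at least $(N/k)^{(1-\epsilon)D}$.*

Branching on whether a node belongs to the solution creates at most $3^N$ possible subproblems. Hence, if also $h\ge5\epsilon^{-1}\log N$, the theorem covers every such branching rule, with an arbitrary relaxation assigned in advance to each subproblem.

### C. Comparison with prior bounds

The bounds in [1], [2], [5] are information-theoretic. The follow-up [3] adds a heuristic threshold for approximate message passing.

For sparse tensor PCA, Choo and d'Orsi [6] give algorithms that run in time $\tilde O(N^{h+d})$ once the signal norm exceeds $\sqrt d\,(k/d)^{h/2}$, up to logarithmic factors. They support this trade-off with low-degree lower bounds. The matrix case is in [7]. Our upper bound is their enumeration of $d$-subsets written as a linear program, and we claim no new idea there. The contribution is the matching lower bound.

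Potechin and Rajendran [8] prove sum-of-squares lower bounds for planted dense subgraphs, tensor PCA of fixed order and sparse PCA. The degree in their bounds is a small power of $N$. Corollary 4 identifies the degree in the present model up to a factor $1+o(1)$.

Lower bounds for all semidefinite relaxations of explicit problems were obtained in [10]. Exponential bounds for worst-case problems were proved recently in [11], [12], [13]. A bound of the form $N^{\Omega(D)}$ would not settle the questions above. It would allow a square-root saving over exhaustive search, and it would not determine the polynomial degree when $h$ is proportional to $k$. To our knowledge, (5) is the first exact exponent for the trade-off between SNR and the size of general semidefinite relaxations in a planted problem.

## III. Related work

Hardness of planted sub-hypergraph problems has mostly been studied through reductions from hypergraphic planted clique [17] and through low-degree polynomials [18], [19]. Hopkins et al. [20] relate sum-of-squares to low-degree spectral methods. Average-case lower bounds for general linear programs are known for stable sets [14] and random constraint satisfaction [15]. In a different model, Amano [16] showed that constant-depth circuits for $k$-cliques in $h$-uniform hypergraphs need a size whose exponent approaches that of exhaustive search as $h$ grows.

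Our proof borrows several ideas. Weighting solutions by a truncated likelihood ratio is the pseudo-calibration of Barak et al. [9]. Revealing Gaussian data along a Brownian path is the device of stochastic localization [21]. Normalizing semidefinite factors to average to the identity is standard [22].

The closest result we know to Lemma 8 below is in [12]. It shows that, after noise is applied, a positive semidefinite matrix function on the cube is close to a positive semidefinite polynomial of low degree. Lemma 8 is a Gaussian statement of the dual kind, and it does not use that result. Its control of high Schatten norms, together with the count in Lemma 9, is what gives the exact exponent.

## IV. Recovery via convex relaxations

We use the notation

$$L:=\log\frac Nk,\qquad\Delta:=DL,\qquad b:=\log\frac{ek}D,\qquad\xi(i):=\binom ih\Big/\binom kh .$$

By (3), $(1-\beta)\log N\le L\le\log N$. By (1) and (2),

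$$s^2\xi(d)=2g(d)\,d\log N. \tag{6}$$

**Lemma 6.** *Assume (3). Then*

$$k\gamma^{-2/(h-1)}\le D\le h+k\gamma^{-2/(h-1)},\qquad b=o(L),\qquad\log\binom ND=(1+o(1))\Delta .$$

*Moreover, $g(D)\le h$ whenever $D>h$.*

*Proof.* For $h\le d\le d'\le k$,

$$\frac{g(d')}{g(d)}=\prod_{i=1}^{h-1}\frac{d'-i}{d-i}\ge\Big(\frac{d'}d\Big)^{h-1}. \tag{7}$$

Taking $d=D$ and $d'=k$ gives $\gamma^2\ge(k/D)^{h-1}$, which is the lower bound on $D$. Since $\log\gamma=o(h\log N)$, it also gives $b=o(L)$. The estimate of $\binom ND$ then follows from $DL\le\log\binom ND\le D(L+b)$.

If $D>h$, then $g(D-1)<1$. Hence $\gamma^2<g(k)/g(D-1)\le(k/(D-h))^{h-1}$, which is the upper bound on $D$. Also $g(D)=g(D-1)\frac{D-1}{D-h}\le h$. □

### A. Probability tools

Let $w:\mathbb R^n\to\mathbb R$ be $2$-Lipschitz. Gaussian concentration [23, Section 5.4] gives, for $u>0$,

$$\mathbb E\,e^{u(w(Z)-\mathbb Ew)}\le e^{2u^2},\qquad\mathbb P(w(Z)\le\mathbb Ew-u)\le e^{-u^2/8}. \tag{8}$$

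Let $f\ge0$ satisfy $\mathbb Ef(Z)=1$. The entropy inequality states that $u\,\mathbb E[fw]\le\mathbb E[f\log f]+\log\mathbb Ee^{uw}$. Jensen's inequality gives $\mathbb E[f\log f]\le\log\mathbb Ef^2$. Optimizing over $u$ yields

$$\mathbb E[fw]\le\mathbb Ew+\sqrt{8\log\mathbb Ef^2}. \tag{9}$$

The Hermite polynomials are defined by $e^{ux-u^2/2}=\sum_iu^i\mathrm{He}_i(x)/i!$. They are orthogonal under $\mathcal N(0,1)$, with $\mathbb E\,\mathrm{He}_i^2=i!$.

We write $\|\cdot\|_p$ for the Schatten norm, $\|\cdot\|$ for the operator norm, and $A_-$ for the negative part of a symmetric matrix $A$. If $\psi\in C^2(\mathbb R)$, then $F(A)=\operatorname{Tr}\psi(A)$ is $C^2$ on symmetric matrices. The Daleckii–Krein formula [24, Theorem V.3.3], applied to $\psi'$, gives

$$\nabla^2F(A)[H,H]=\sum_{i,j}\frac{\psi'(\alpha_i)-\psi'(\alpha_j)}{\alpha_i-\alpha_j}\,\langle v_i,Hv_j\rangle^2. \tag{10}$$

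Here the $v_i$ are orthonormal eigenvectors of $A$ with eigenvalues $\alpha_i$. The quotient means $\psi''(\alpha_i)$ when $\alpha_i=\alpha_j$.

### B. Upper bound (a linear relaxation recovers)

For a set $T$ of $d$ nodes, with $h\le d\le k$, let $V_T(e)=\binom kh^{1/2}\binom dh^{-1}\mathbb I_{\{e\subseteq T\}}$. Define

$$Q_d:=\operatorname{conv}\{V_T:|T|=d\}\ \cap\ \Big\{x:\ x_e\le\tbinom kh^{-1/2}\text{ for all }e\Big\}.$$

The vector $X_K$ is the average of $V_T$ over $T\subseteq K$. Hence $Q_d$ is a linear relaxation of size $\binom Nd+n$.

**Lemma 7.** *Assume (3). W.h.p. every competitive point of $Q_d$ satisfies $|x-X_{\rm pl}|^2\le2/\sqrt{g(d)}+o(1)$. For $d=k$, w.h.p. the only competitive point is $X_{\rm pl}$.*

*Proof Idea.* A union bound over the $V_T$ shows that noise contributes at most $s/\sqrt{g(d)}$ at any point of $Q_d$. A competitive point must obtain the rest of its value from the signal. Appendix A gives the details and deduces the upper bound of Theorem 3. □

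### C. Lower bound (no smaller relaxation recovers)

A relaxation represents each solution by a positive semidefinite matrix. Any affine combination of these matrices that is still positive semidefinite gives a feasible point, even if some coefficients are negative. We choose coefficients that imitate a planted signal of norm $t\gg s$.

Let $\nu$ be a probability distribution on solutions, and let $C_K\succeq0$ be $m\times m$ matrices. For $t>0$ and an integer $J\ge1$, define

$$\lambda(y,K):=\sum_{i=0}^J\frac{t^i}{i!}\mathrm{He}_i(\langle y,X_K\rangle),\qquad\Lambda(y):=\sum_K\nu(K)\lambda(y,K)C_K, \tag{11}$$

$$G_{jj'}:=\sum_K\nu(K)\,C_K\otimes X_K^{\otimes j}\big(X_K^{\otimes j'}\big)^{\mathsf T}.$$

**Lemma 8.** *Let $p\ge3$ and $t=\kappa\theta$ with $\kappa,\theta>0$. Put $\eta_j:=\kappa^j\|G_{jj}\|_p^{1/2}$. Then*

$$\big(\mathbb E\|\Lambda(Z)_-\|^p\big)^{1/p}\le e^{p\theta^2}\sum_{\substack{0\le j,j'\le J\\ j+j'>J}}\eta_j\eta_{j'}. \tag{12}$$

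*Proof Idea.* We embed $\Lambda$ as a corner of a larger matrix of moments and reveal $Z$ gradually. Each increment of the larger matrix is a shift operator times the matrix itself. As a result, its negative part can grow only in proportion to its current size. Initially the negative part comes from the truncation alone. The full proof is in Appendix B. □

The next lemma is where the geometry of the solution space enters. Let $U_j$ be the number of nodes covered by $j$ independent uniform hyperedges inside a fixed solution, with $U_0=0$.

**Lemma 9.** *Suppose that $\sum_K\nu(K)C_K\preceq4I$. Suppose also that, for some real $d\ge0$, we have $\nu(K)\|C_K\|\le4e^{dL}/\binom Nk$ for all $K$. Then for $p\ge2$ and $j\ge0$,*

$$\|G_{jj}\|_p\le4m^{1/p}\,\mathbb E\,e^{-(U_j-d)_+L/2}. \tag{13}$$

Intuitively, a relaxation of size $(N/k)^d$ can keep track of $d$ nodes, and every further node is penalized. The two lemmas control the value of a relaxation on pure noise. Let

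$$w_Q(y):=\sup\{\langle y,x\rangle:x\in Q,\ |x|\le2\}.$$

**Theorem 10.** *Assume (3), fix $\epsilon\in(0,1)$, and let $h\ge h_0$. For all large $N$, the following holds for every family $\mathsf S$ and every relaxation $Q$ of $\mathsf S$. If $|\mathsf S|=\varphi\binom Nk$ and $Q$ has size $r\le\varphi(N/k)^{(1-\epsilon)D}$, then*

$$\mathbb P\big(w_Q(Z)\le e^{\epsilon h/10}s\big)\le\exp\big(-2e^{\epsilon h/5}k\log N\big). \tag{14}$$

*Proof Idea.* Suppose that $j$ hyperedges cover at most $(1-\epsilon/2)D$ nodes. Compared with a set of $D$ nodes, each hyperedge then loses a factor $e^{-\epsilon h/2}$. If they cover more nodes, the penalty in (13) applies. For a suitable $J$, the right side of (12) is therefore tiny, even with $t\ge4e^{\epsilon h/10}s$. A small correction turns the weights (11) into a feasible point. Appendix B gives the proof and deduces the remaining results of Section II. □

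## V. Conclusions

Under (3) and for growing $h$, the size exponent of the best semidefinite relaxation is set by one number: the size $D$ of the smallest part of the planted solution whose own SNR reaches one. Near the information-theoretic threshold, this part is almost the whole solution. This gives a precise form, for relaxations, to the link between localization and exhaustive search suggested in [1].

Two cases remain open. For fixed $h$, our bounds on the exponent differ by a factor $1-O(\log h/h)$, and they give no lower bound for small $h$. When $\gamma$ is a fixed power of $n$, the term $b$ need not be negligible, and our argument does not give the exponent.

## Appendix A: Proofs for Section IV-B

*Proof of Lemma 7.* Each $\langle Z,V_T\rangle$ is a centered Gaussian of variance $1/\xi(d)$, and there are at most $N^d$ sets $T$. We use the tail bound $\mathbb P(\mathcal N(0,1)>u)\le e^{-u^2/2}/u$ and (6). They show that w.h.p.

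$$\sup_{x\in Q_d}\langle Z,x\rangle\le\sqrt{2d\log N/\xi(d)}=s/\sqrt{g(d)}.$$

A competitive point then satisfies $s\langle x,X_{\rm pl}\rangle+s/\sqrt{g(d)}\ge s+\langle Z,X_{\rm pl}\rangle$. The last term is $o(s)$ w.h.p. Every $x\in Q_d$ is nonnegative and has $|x|^2\le(\max_ex_e)\sum_ex_e\le1$. Thus $|x-X_{\rm pl}|^2\le2-2\langle x,X_{\rm pl}\rangle$, which proves the first claim.

The set $Q_k$ is the convex hull of the $X_K$. At most $N^{2u}$ solutions $K$ miss exactly $u\ge1$ planted nodes. For each of them, $\langle Y,X_{\rm pl}-X_K\rangle\sim\mathcal N(sq,2q)$, where $q=1-\xi(k-u)\ge u/k$. This difference is nonpositive with probability at most $e^{-s^2q/4}\le N^{-9u/2}$. Summing over $u$ shows that $X_{\rm pl}$ is w.h.p. the unique maximizer. □

*Proof of Theorem 3, upper bound.* Take $d=\min\{k,\lceil(1+\epsilon)D\rceil\}$, so that $D\le d\le(1+\epsilon+1/h)D$. The size of $Q_d$ is at most $2\binom Nd\le2e^{d(L+b)}$, and $b=o(L)$.

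If $d=k$, apply the second claim of Lemma 7. Otherwise (7) gives $g(d)\ge(1+\epsilon)^{h-1}$, and the first claim applies. This argument also allows $\epsilon$ to depend on $N$. □

## Appendix B: Proofs for Section IV-C

*Proof of Lemma 8.* Let $(W_\tau)_{0\le\tau\le1}$ be a standard Brownian motion in $\mathbb R^n$. Define $H_i(\tau,K)$ by

$$\exp\big(u\langle W_\tau,X_K\rangle-u^2\tau/2\big)=\sum_{i\ge0}u^iH_i(\tau,K).$$

Then $H_0=1$ and $H_i(1,K)=\mathrm{He}_i(\langle W_1,X_K\rangle)/i!$. For $i\ge1$, we have $H_i(0,K)=0$ and, by Itô's formula, $dH_i=H_{i-1}\langle X_K,dW_\tau\rangle$.

Put $\lambda_q=\sum_{i=0}^qt^iH_i$, with $\lambda_q=0$ for $q<0$. For every integer $q$,

$$d\lambda_q=t\,\lambda_{q-1}\,\langle X_K,dW_\tau\rangle. \tag{15}$$

On the space $\bigoplus_{j=0}^J\mathbb R^m\otimes(\mathbb R^n)^{\otimes j}$, define a symmetric matrix $M_\tau$ with blocks

$$M_\tau[j,j']=\kappa^{j+j'}\sum_K\nu(K)\,\lambda_{J-j-j'}(\tau,K)\,C_K\otimes X_K^{\otimes j}\big(X_K^{\otimes j'}\big)^{\mathsf T}.$$

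In particular, $M_1[0,0]=\Lambda(W_1)$.

**The increments.** For a hyperedge $e$, let $T_e$ map level $j+1$ to level $j$ by fixing the first hyperedge index to be $e$. Let it map level $0$ to zero. Thus

$$T_e\big(z\otimes X^{\otimes(j+1)}\big)=X(e)\,z\otimes X^{\otimes j},\qquad\sum_e|T_ev|^2\le|v|^2\quad\text{for all }v. \tag{16}$$

It follows that

$$(T_eM_\tau)[j,j']=\kappa^{j+j'+1}\sum_K\nu(K)\,\lambda_{J-j-j'-1}(\tau,K)\,X_K(e)\,C_K\otimes X_K^{\otimes j}\big(X_K^{\otimes j'}\big)^{\mathsf T}.$$

This also holds for $j=J$, where both sides vanish. The formula shows that $T_eM_\tau$ is symmetric. Comparing it with (15) gives

$$dM_\tau=\theta\sum_eT_eM_\tau\,dW_\tau(e). \tag{17}$$

**Growth of the negative part.** Let $\psi(x)=\max\{-x,0\}^p$ and $F=\operatorname{Tr}\psi$. The function $\psi''$ is nonnegative and nonincreasing. So the quotient in (10) is at most $\psi''(\alpha_i)+\psi''(\alpha_j)$.

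Let $(\alpha_j,v_j)$ be the eigenpairs of $M=M_\tau$. We use the symmetry of $T_eM$, the identity $T_eMv_j=\alpha_jT_ev_j$, and (16):

$$\begin{aligned}\sum_e\nabla^2F(M)[T_eM,T_eM]&\le2\sum_j\psi''(\alpha_j)\sum_e|T_eMv_j|^2\\&\le2\sum_j\psi''(\alpha_j)\,\alpha_j^2=2p(p-1)F(M).\end{aligned}$$

The entries of $M_\tau$ are polynomials in $(\tau,W_\tau)$, and $\nabla F$ has polynomial growth. Hence the stochastic integral in Itô's formula for $F(M_\tau)$ has mean zero. By (17) and Grönwall's inequality,

$$\mathbb EF(M_1)\le e^{p^2\theta^2}F(M_0). \tag{18}$$

**The initial value.** Let $M^+$ have blocks $\kappa^{j+j'}G_{jj'}$ for $0\le j,j'\le J$. It is positive semidefinite, being an average of the matrices $C_K\otimes\phi_K\phi_K^{\mathsf T}$ with $\phi_K=\bigoplus_j\kappa^jX_K^{\otimes j}$.

The matrix $M_0$ is $M^+$ with the blocks $j+j'>J$ set to zero. We have $M_0\succeq M_0-M^+$, and $\psi$ is nonincreasing. Monotonicity of eigenvalues therefore gives

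$$F(M_0)^{1/p}\le\|M_0-M^+\|_p\le\sum_{\substack{0\le j,j'\le J\\ j+j'>J}}\kappa^{j+j'}\|G_{jj'}\|_p. \tag{19}$$

Let $R_j$ be the matrix whose block row indexed by $K$ is $\sqrt{\nu(K)}\,C_K^{1/2}\otimes(X_K^{\otimes j})^{\mathsf T}$. Then $G_{jj'}=R_j^{\mathsf T}R_{j'}$. Hölder's inequality for Schatten norms gives

$$\|G_{jj'}\|_p\le\|R_j\|_{2p}\|R_{j'}\|_{2p}=\|G_{jj}\|_p^{1/2}\|G_{j'j'}\|_p^{1/2}.$$

Finally, $\Lambda(W_1)$ is a principal block of $M_1$, so $\|\Lambda(W_1)_-\|^p\le F(M_1)$. Together with (18) and (19), this proves (12). □

*Proof of Lemma 9.* For $0\le i\le k$, let $X_K^{[i]}$ be the unit vector indexed by sets $T$ of $i$ nodes, with entries $\binom ki^{-1/2}\mathbb I_{\{T\subseteq K\}}$. For uniform $K$, the symmetric matrix $\mathbb E\,X_K^{[i]}(X_K^{[i]})^{\mathsf T}$ has nonnegative entries. Its row indexed by $T$ sums to $\mathbb P(T\subseteq K)\le(k/N)^i$. Therefore

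$$\big\|\mathbb E\,X_K^{[i]}(X_K^{[i]})^{\mathsf T}\big\|\le e^{-iL}. \tag{20}$$

The number $\langle X_K,X_{K'}\rangle^j$ is the probability that $j$ independent uniform hyperedges of $K$ all lie in $K'$. Given that their union has $i$ nodes, it is a uniform $i$-subset of $K$. Hence

$$\langle X_K,X_{K'}\rangle^j=\sum_i\mathbb P(U_j=i)\,\big\langle X_K^{[i]},X_{K'}^{[i]}\big\rangle. \tag{21}$$

Define $R^{[i]}$ as $R_j$ above, with $X_K^{[i]}$ in place of $X_K^{\otimes j}$. By (21), $R_jR_j^{\mathsf T}=\sum_i\mathbb P(U_j=i)R^{[i]}(R^{[i]})^{\mathsf T}$. The matrices $RR^{\mathsf T}$ and $R^{\mathsf T}R$ have the same Schatten norms, so

$$\|G_{jj}\|_p\le\sum_i\mathbb P(U_j=i)\|\Gamma_i\|_p,\qquad\Gamma_i:=\sum_K\nu(K)\,C_K\otimes X_K^{[i]}(X_K^{[i]})^{\mathsf T}.$$

The first hypothesis gives $\|\Gamma_i\|\le4$ and $\operatorname{Tr}\Gamma_i\le4m$. The second hypothesis and (20) give $\|\Gamma_i\|\le4e^{(d-i)L}$. Since $1-1/p\ge1/2$,

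$$\|\Gamma_i\|_p\le\|\Gamma_i\|^{1-1/p}(\operatorname{Tr}\Gamma_i)^{1/p}\le4m^{1/p}e^{-(i-d)_+L/2}.\qquad\square$$

*Proof of Theorem 10.* All estimates below are uniform in $\mathsf S$ and $Q$.

**Step 1: normalization.** Let $\pi$ be uniform on $\mathsf S$. For each $K\in\mathsf S$, choose $B_K\in\mathcal A$ with $B_K\succeq0$ and $P(B_K)=X_K$.

The range of $\bar B=\sum_K\pi(K)B_K$ contains the range of every $B_K$. On this range, put $\hat B_K=\bar B^{-1/2}B_K\bar B^{-1/2}$. The matrices $\hat B_K$ average to the identity. A linear combination of them is positive semidefinite exactly when the same combination of the $B_K$ is. Define

$$C_K:=\hat B_K\oplus\begin{pmatrix}1&X_K^{\mathsf T}/2\\X_K/2&I_n\end{pmatrix}.$$

The second block has eigenvalues in $[\frac12,\frac32]$. Therefore

$$\tfrac12I\preceq\sum_K\pi(K)C_K\preceq\tfrac32I. \tag{22}$$

By Markov's inequality, at least half of the $K\in\mathsf S$ have $\operatorname{Tr}\hat B_K\le2r$. Let $\nu$ be uniform on these solutions. Then $\nu\le2\pi$, and $\|C_K\|\le2r$ on the support of $\nu$. Since $r/\varphi\le e^{(1-\epsilon)DL}$, Lemma 9 applies with $d=(1-\epsilon)D$.

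Take $p$ from (4), and set $\theta^2=\Delta/((1-\beta)p^2)$. The dimension satisfies $m\le r+n+1\le3N^D\le3e^{\Delta/(1-\beta)}$. Thus

$$m^{1/p}\le3e^{\epsilon^2\Delta/1024},\qquad e^{p\theta^2}=e^{\epsilon^2\Delta/1024}. \tag{23}$$

**Step 2: choice of $J$ and $\kappa$.** Let $\zeta$ denote the right side of (12). We choose $J$ and $\kappa$ so that, for large $N$,

$$1\le J\le\Delta,\qquad t=\kappa\theta\ge4e^{\epsilon h/10}s,\qquad\zeta=o(1). \tag{24}$$

*Case $D=h$.* Take $J=1$ and $\kappa=e^{\epsilon\Delta/8}$. Only the pair $(1,1)$ occurs in (12), and $U_1=D$. By (13) and (23),

$$\zeta\le12\exp\big(\epsilon^2\Delta/512-\epsilon\Delta/4\big)=o(1).$$

Here $k\le he^b$ and $\log\gamma=o(hL)$, so $e^{\epsilon h/10}s=e^{o(\Delta)}$. Since $\theta\to\infty$, (24) follows.

*Case $D>h$.* Take

$$J=\Big\lfloor\frac{\epsilon\Delta}{16h}\Big\rfloor,\qquad\kappa^2=\frac{e^{\epsilon h/4}}{\xi(D)}.$$

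Since $\Delta/h\ge L\to\infty$, we have $J\ge\epsilon\Delta/(32h)\ge1$ for large $N$. By (6) and Lemma 6, $s^2\xi(D)\le2h\Delta/(1-\beta)$. The definition of $h_0$ then gives

$$t^2\ge\frac{e^{\epsilon h/4}}{2hp^2}\,s^2\ge16e^{\epsilon h/5}s^2.$$

It remains to bound $\zeta$. A union bound gives $\mathbb P(U_j=i)\le\binom ki\xi(i)^j$. So for $1\le j\le J$, Lemma 9 yields

$$\eta_j^2\le4m^{1/p}\sum_{i=h}^k\binom ki\big(\kappa^2\xi(i)\big)^je^{-(i-d)_+L/2}. \tag{25}$$

First consider $i\le(1-\epsilon/2)D$. Then $\xi(i)/\xi(D)\le(i/D)^h\le e^{-\epsilon h/2}$. Since $\sum_{i\le D}\binom ki\le e^{bD}$, these terms of the sum contribute at most $e^{bD-\epsilon hj/4}$.

Now consider $i>(1-\epsilon/2)D$. Then

$$i>D/2,\qquad i-d\ge\epsilon i/2,\qquad\binom ki\le(ek/i)^i\le e^{(b+1)i}.$$

Moreover, $\xi(i)/\xi(D)\le(ei/D)^h\le e^{hi/D}$, so $\kappa^2\xi(i)\le e^{2hi/D}$. For $j\le J$, this gives $(\kappa^2\xi(i))^j\le e^{\epsilon Li/8}$. As $b=o(L)$, the term of index $i$ is at most

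$$\exp\big(i(b+1+\epsilon L/8-\epsilon L/4)\big)\le e^{-\epsilon Li/10}.$$

These terms sum to at most $2e^{-\epsilon\Delta/20}$. This is at most $2e^{-\epsilon hj/4}$, because $hj\le\epsilon\Delta/16$.

Combining the two ranges gives $\eta_j^2\le12m^{1/p}e^{bD-\epsilon hj/4}$. The sum in (12) has at most $J^2$ terms. Each has $j,j'\ge1$ and $\epsilon h(j+j')/8\ge\epsilon^2\Delta/256$. By (23),

$$\zeta\le36J^2\exp\big(bD-\epsilon^2\Delta/512\big)=o(1),$$

since $bD=o(\Delta)$ and $J\le\Delta$. This proves (24).

**Step 3: a feasible point.** For $y\in\mathbb R^n$, put

$$\delta(y)=2\|\Lambda(y)_-\|,\qquad\omega_K(y)=\nu(K)\lambda(y,K)+\delta(y)\pi(K),$$

$$a(y)=\sum_K\omega_K(y),\qquad v(y)=\sum_K\omega_K(y)X_K.$$

By (22), $\sum_K\omega_KC_K\succeq\Lambda+\frac\delta2I\succeq0$. Positivity of the second block means that $a\ge0$ and $|v|\le2a$. Positivity of the first block means that $\sum_K\omega_KB_K\succeq0$.

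If $a>0$, the matrix $a^{-1}\sum_K\omega_KB_K$ is an affine combination of elements of $\mathcal A$. It is positive semidefinite, and $P$ maps it to $v/a$. Hence $v/a\in Q$. If $a=0$, then $v=0$. In both cases,

$$\langle y,v(y)\rangle\le a(y)\,w_Q(y). \tag{26}$$

**Step 4: its value.** Orthogonality of the Hermite polynomials gives

$$\mathbb E\lambda(Z,K)=1,\qquad\mathbb E\big[\lambda(Z,K)\langle Z,X_K\rangle\big]=t,\qquad\mathbb E\lambda(Z,K)^2=\sum_{i\le J}\frac{t^{2i}}{i!}.$$

By Lemma 8, $(\mathbb E\delta(Z)^2)^{1/2}\le2\zeta$. Therefore

$$1\le\mathbb Ea(Z)\le1+2\zeta,\qquad\mathbb E\langle Z,v(Z)\rangle\ge t-2\zeta.$$

We have $J\le k\log N\le s^2/18$ and $t\ge32s$, so $t^2/J\ge18000$. It follows that

$$\sum_{i\le J}\frac{t^{2i}}{i!}\le\Big(\frac{et^2}J\Big)^J\le e^{t^2/1000}.$$

By the triangle inequality in $L^2$, $\log\mathbb Ea(Z)^2\le t^2/1000+o(1)$.

The function $w_Q$ is $2$-Lipschitz. Take expectations in (26) and apply (9) with $f=a/\mathbb Ea$. For large $N$, this gives

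$$\mathbb Ew_Q(Z)\ge\frac{t-2\zeta}{1+2\zeta}-\frac t{10}\ge\frac t2.$$

By (8), $\mathbb P(w_Q(Z)\le t/4)\le e^{-(t/4)^2/8}$. Since $t/4\ge e^{\epsilon h/10}s$ and $s^2\ge18k\log N$, this proves (14). □

*Proof of Theorem 3, lower bound and (5).* The probability that $\langle Z,X_K\rangle>s$ for some $K$ is at most $N^ke^{-s^2/2}=o(1)$. Hence w.h.p.

$$\max_K\langle Y,X_K\rangle\le2s. \tag{27}$$

Apply Theorem 10 with $\varphi=1$. W.h.p. there is a point $x\in Q$ with $|x|\le2$ and $\langle Z,x\rangle>e^{\epsilon h/10}s$. Choose the first such point in a fixed countable dense subset of $\{x\in Q:|x|\le2\}$, and put $x=0$ if there is none. When the point exists,

$$\langle Y,x\rangle\ge\big(e^{\epsilon h/10}-2\big)s\ge\tfrac12e^{\epsilon h/10}s. \tag{28}$$

The point $x$ is a function of $Z$, so it is independent of $K_{\rm pl}$. By (20) with $i=h$, we get $\mathbb E\langle x,X_{\rm pl}\rangle^2\le4e^{-hL}=o(1)$. This proves the lower bound. The point $x$ is competitive and at distance at least $1-o(1)$ from $X_{\rm pl}$, so $Q$ does not recover.

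If $h\to\infty$, the lower bound applies for every fixed $\epsilon$ and along every subsequence. Every recovering sequence therefore has size at least $e^{(1-o(1))\Delta}$. The upper bound with $\epsilon=h^{-1/2}$ gives a recovering sequence of size at most $e^{(1+o(1))\Delta}$. With Lemma 6, this is (5). □

*Proof of Corollary 4.* If $\gamma=e^{o(h)}$, Lemma 6 gives $D\sim k$. Also $\log\binom Nk\sim kL$, and $\log n\sim hL$ when $h/k\to\alpha>0$. This proves the first claim.

The second claim follows from (5), the bounds on $D$ in Lemma 6, and $hL\le\log n\le h\log N$.

For the third claim, fix $\epsilon<1/2$. A level $u\le(1-2\epsilon)D$ has size at most $(eN/u)^u\le e^{(1-\epsilon)\Delta}$ for large $N$, so it does not recover.

Conversely, let $\tilde{\mathbb E}$ be a pseudo-expectation of level $d$, with $h\le d\le k$, and write $z_T=\prod_{v\in T}z_v$. For $|T|=d$ we have $\tilde{\mathbb E}z_T=\tilde{\mathbb E}z_T^2\ge0$. Likewise $\tilde{\mathbb E}(1-z_e)=\tilde{\mathbb E}(1-z_e)^2\ge0$. The constraints imply

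$$\sum_{|T|=d}\tilde{\mathbb E}z_T=\binom kd,\qquad\sum_{|T|=d,\ T\supseteq e}\tilde{\mathbb E}z_T=\binom{k-h}{d-h}\tilde{\mathbb E}z_e.$$

So the point with entries $\binom kh^{-1/2}\tilde{\mathbb E}z_e$ equals $\binom kd^{-1}\sum_T(\tilde{\mathbb E}z_T)V_T$ and lies in $Q_d$. Hence level $d=\min\{k,\lceil(1+h^{-1/2})D\rceil\}$ recovers, because $Q_d$ does. □

*Proof of Theorem 5.* Call a pair $(\mathsf S,Q)$ *small* if the size of $Q$ is at most $(N/k)^{(1-\epsilon)D}|\mathsf S|/\binom Nk$. By (14) and a union bound over the catalogue, w.h.p. every small pair has $w_Q(Z)>e^{\epsilon h/10}s$. As in (28), every small pair then has $\sup_{x\in Q}\langle Y,x\rangle\ge4s$.

By (27), w.h.p. no small pair can appear in a certificate. The families in a certificate cover all solutions, so their fractions $|\mathsf S|/\binom Nk$ sum to at least one. The sizes of their relaxations therefore sum to at least $(N/k)^{(1-\epsilon)D}$. □
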